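# Calibration-Free Configuration of Reconfigurable Intelligent Surfaces: Blind Beamforming with Ranks Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—Model-based blind beamforming fits a quadratic model to received signal strength (RSS) values, so it needs readings on a known power scale. A commodity receiver may instead report an unknown increasing function of power or rate. This paper shows that the order of such readings is enough. We consider a reconfigurable intelligent surface (RIS) with $N$ elements, each having $K$ states with unknown responses. The objective is an unknown polynomial of degree $d$ in $r$ real channel coordinates, which covers the signal-to-noise ratio (SNR), the weighted sum SNR and the MIMO rate. We propose Rank-Only Adaptive Merging (ROAM). For fixed $r,d,K$ and for every channel, ROAM reaches relative suboptimality $\varepsilon$ with $O(N)+\mathrm{poly}(1/\varepsilon)$ noise-free probes. It needs no calibration, incoherence, conditioning or convexity. The order $N$ is optimal even for a coherent receiver. Adaptivity is also necessary: without calibration, a scheme that fixes its probes in advance needs exponentially many of them to guarantee more than two thirds of the optimal SNR.

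## I. Introduction

An RIS improves a link by making many weak reflections add constructively. Estimating these reflections is difficult on existing hardware. Blind beamforming therefore tries a number of configurations and decides from the receiver's reports alone [1]–[4].

Dinh-Van, Tran and Higgins [1] proved a suboptimality bound for a binary RIS in this setting. Their algorithm, BORN, learns the SNR as a low-rank quadratic function from $O(N\log(N/\varepsilon))$ random probes and then maximizes it. The guarantee assumes incoherent iterates and depends on a condition number. It also assumes that each report can be converted into an SNR value.

The last assumption restricts the use of commodity devices. An RSS indicator passes through a gain curve that the RIS controller need not know, and a rate indicator is not quadratic at all. What survives every increasing distortion is the *order* of the reports. We ask whether this order suffices for near-optimal beamforming, and at what cost in probes.

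### A. Contributions

- We propose ROAM, which only compares readings. With $O(N)$ probes it attains a $1-o(1)$ fraction of the optimal SNR on **every** channel, under **every** strictly increasing distortion (Theorem 1).
- The same guarantee holds for multi-level elements with unknown responses and for unknown polynomial objectives. In particular, the MIMO rate is maximized to within $o(1)$ bits from ordinal rate reports.
- We prove two converses (Theorem 2). Order $N$ probes are needed even with exact complex observations. Without calibration, any protocol that collects all its data in one batch needs $e^{\Omega(N)}$ probes, whatever its design and estimator.
- The main tool is a reduction that shrinks $k$ elements to $k^{1-\gamma}$ with $O(k)$ probes and loses at most $k^{-\gamma}$, for a constant $\gamma>0$ (Theorem 3). It never estimates the channel, which is generally not identifiable from ranks.

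### B. Related Works

RFocus [2], the conditional sample mean method [3] and its adaptive variant [4] average or vote over random probes. The guarantees in [3], [4] concern the order of the SNR gain or a fixed approximation ratio. Reference [3] also proposes running its method on a general utility, and tests this with MIMO rate reports. More recent schemes use gradient bandits [5], limited feedback [6] and parametric channel models [7]. One-bit feedback is classical for continuous phases and a single amplitude [8]. With discrete phases, however, local improvement can stop at a suboptimal configuration.

Recovery results for binary phaseless measurements [9], [10] assume flat signals and calibrated values. Chen and Meka [11] learn non-degenerate low-rank polynomials from nearly linearly many calibrated Gaussian samples.

The closest general result comes from comparison-based optimization. Cohen-Addad et al. [12], building on the inference dimension of Kane, Lovett, Moran and Zhang [13], optimize a linear function over any set family with polynomially many comparisons. Applied to our objective after lifting, this gives an exact optimum from $\widetilde O(N^{d+1})$ comparisons, with exponential computation. We use their method only after reducing the number of elements to $\mathrm{poly}(1/\varepsilon)$. Our first stage adapts the differencing idea of Karmarkar and Karp [14], whose vector version appears in [15]. Those works know the vectors being differenced, whereas here the vectors are seen only through an unknown nonlinear function.

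*Organization.* Section II gives the model. Section III outlines ROAM, and Sections IV–VI describe its stages. Section VII states the guarantees, and Section VIII concludes. The proofs are in the Appendix.

*Notations.* We write $[K]=\{1,\dots,K\}$. The space of real polynomials of degree at most $d$ on $\mathbb R^r$ is $\mathcal P$. For $q\in\mathcal P$, $\partial_uq$ is the derivative along $u$, and $\tau_uq=q(\cdot+u)$. The letter $C$ and all implicit constants depend only on $(r,d,K)$, and $C$ may change between uses.

## II. System Model and Problem Formulation

### A. Signal Model

A configuration is $\theta\in[K]^N$, where $K\ge2$. We collect the real and imaginary parts of the end-to-end channel coefficients in a vector in $\mathbb R^r$. Element $i$ in state $s$ contributes an arbitrary unknown vector $h_i(s)$. The objective is
$$f(\theta)=p(h(\theta)),\qquad h(\theta)=\sum_{i=1}^Nh_i(\theta_i),\tag{1}$$
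where $p\in\mathcal P$ is unknown and absorbs the background channel. Some examples follow.

| Criterion | $f$ | $r$ | $d$ |
|---|---|---|---|
| Single-antenna SNR | $\lvert h_0+\sum_i h_ie^{j\phi_i}\rvert^2$ | $2$ | $2$ |
| Weighted sum SNR, $U$ users | $\sum_u\lambda_u\mathrm{SNR}_u$ | $2U$ | $2$ |
| Sum rate, $U$ orthogonal users | $\prod_u(1+\mathrm{SNR}_u)$ | $2U$ | $2U$ |
| $n_r\times n_t$ MIMO rate, fixed input covariance $\mathbf Q$ | $\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^*)$ | $2n_rn_t$ | $2n_r$ |

In the last two rows, the rate is $\log_2f$.

### B. Problem Formulation

Probing $\theta$ returns $\varphi(f(\theta))$, where $\varphi$ is unknown and strictly increasing. Probes may depend on earlier readings. Knowing only $N,r,d,K$ and $\varepsilon$, the controller must solve
$$\mathrm{(P0)}\qquad\text{find }\widehat\theta\text{ such that }\quad f(\widehat\theta)\ge f_{\max}-\varepsilon\,(f_{\max}-f_{\min}),$$
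where the extrema are over $[K]^N$. For $f\ge0$, this implies $f(\widehat\theta)\ge(1-\varepsilon)f_{\max}$. For a rate, the loss is at most $\log_2\frac1{1-\varepsilon}$ bits.

## III. The Proposed Blind Beamforming Algorithm

To *tie* a group of elements is to force them into a common state. A tied group acts as one element, so tying preserves the form (1). Since $r$ is fixed, many elements have nearly the same contribution, and tying such elements costs little. ROAM finds them, ties them and repeats.

The difficulty is that different elements can look alike at random configurations. Take $p(a_1,a_2)=a_1+a_2^d$, with contributions of size $1/N$. Both coordinates matter at the optimum. At a random configuration, however, the second has only about $N^{-(d-1)/2}$ times the effect of the first. ROAM therefore begins by learning to steer the channel to points where every relevant coordinate is visible.

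Let $L$ be the constant in Lemma 2 below, and set
$$\kappa=(4r+10)d+1,\quad \alpha=\frac1{100LK\kappa},\quad \gamma=\frac1{50LK},\quad D=3d+5,\quad J=\Big\lceil\frac{3(D+2)}{\alpha}\Big\rceil.$$
When the current instance has $k$ elements, set
$$b=\lceil k^\alpha\rceil,\qquad \beta=\lfloor k^{1/(20LK)}\rfloor.$$
Let $k_*=\max\{k_0,(2/\varepsilon)^{1/\gamma}\}$, where $k_0$ is a sufficiently large constant.

> **ROAM Protocol** (on $k$ elements)
>
> If $k\le k_*$, run **Stage 3 (Elimination)** and return its output.
>
> Otherwise, do the following twice, independently, and return the output with the larger reading.
> 1. Run **Stage 1 (Steering)** to obtain a list of moves.
> 2. Run **Stage 2 (Merging)** to tie groups of elements.
> 3. Call ROAM on the tied instance.

## IV. Stage 1: Steering

### A. Items and Moves

Each run draws configurations $\sigma,\sigma',\theta^1,\dots,\theta^L$ and places some elements in disjoint *blocks*. For a set $P$ of these elements, let $\theta^l[P]$ equal $\sigma'$ on $P$, equal $\sigma$ on the rest of the blocks, and equal $\theta^l$ elsewhere.

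An *item* is a pair $(P,Q)$ of disjoint unions of blocks. To *compare* disjoint items $(P,Q)$ and $(P',Q')$ at $l$, we probe
$$\theta^l[P\cup Q']\quad\text{and}\quad\theta^l[Q\cup P'].$$
The first item wins, draws or loses according to the order of these two readings.

A *move* is also such a pair, and its support is $P\cup Q$. Its positive setting is $\sigma'$ on $P$ and $\sigma$ on $Q$. Its negative setting is the reverse.

### B. Steering Algorithm

**Algorithm 1 (Steering).** For every power of two $m\le k$, perform $\lceil\ln^2k\rceil$ independent runs of the following steps.

1. Draw $\sigma,\sigma',\theta^1,\dots,\theta^L$ independently and uniformly.
2. Create $n=\lfloor m/b^4\rfloor$ blocks. Each element independently joins at most one block, choosing each with probability $1/m$. The items at level $0$ are $(G,\emptyset)$, one for each block $G$.
3. At each level $j=0,\dots,J-1$:
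   - Remove $b$ uniformly chosen items and call them *landmarks*. If fewer than $b$ remain, take them all.
   - Compare every other item with every landmark at every $l$. Items with identical outcomes form a *cell*.
   - For each cell, output the move $(\bigcup P,\bigcup Q)$, with the unions taken over its items.
   - Draw a uniform maximal matching in each cell. Each matched pair $(P,Q),(P',Q')$ gives the item $(P\cup Q',Q\cup P')$ at level $j+1$.

Let $T$ be the number of moves, with one empty move added so that $T\ge1$.

Subtracting two items of a cell cancels the coordinates that the comparisons can see. Weaker coordinates then decide the comparisons at later levels. Once a coordinate becomes visible, adding up the items of a cell produces a long move along it.

## V. Stage 2: Merging

A *steered configuration* is drawn as follows. Start from a uniform configuration $\theta'$. Draw $\zeta_1,\dots,\zeta_T$ independently and uniformly from $d+1$ equally spaced points of $[-1,1]$. Each element independently becomes active with probability $1/b$, and then picks a uniform $j\in[T]$. If it lies in the support of move $j$, it takes the positive or negative setting with probability $(1\pm\zeta_j)/2$. All other elements keep their states in $\theta'$.

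**Algorithm 2 (Merging).**

1. Draw independent steered configurations $\theta^1,\dots,\theta^L$.
2. For every $l$, state $s$ and element $i$, probe $\theta^l$ with element $i$ set to $s$.
3. For each $(l,s)$, sort the elements by these readings, breaking ties arbitrarily. Cut the list into $\beta^2$ consecutive bins whose sizes differ by at most one.
4. Call an element *central* if it never lies in the first or last $\beta$ bins. Central elements that share all $LK$ bins form a *class*.
5. Split each class of size at least $k^{3/4}$ uniformly into groups of size $\beta$, leaving fewer than $\beta$ elements over. Tie each group.

## VI. Stage 3: Elimination

This stage is the method of [12], [13]. Let $\Phi(\theta)\in\{0,1\}^{n'}$ list the indicators of all state patterns on sets of at most $d$ elements. Then $n'\le(Kk+1)^d$, and $f$ is linear in $\Phi$.

A probed set $S$ *excludes* $\theta$ if, for some $\theta^\circ\in S$,
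$$\Phi(\theta^\circ)-\Phi(\theta)\in\operatorname{cone}\{\Phi(a)-\Phi(a'):a,a'\in S,\ f(a)\ge f(a')\}.$$
This condition can be checked from the ranks by linear programming, and it implies $f(\theta)\le f(\theta^\circ)$.

Choose $m'=O(n'\log n')$ with $2^{m'-1}>(2m'+1)^{n'}$. Initially, all configurations survive. In each of $\lceil k\log_2K\rceil+4$ rounds, probe $2m'-1$ independent uniform survivors and delete everything they exclude. Stop early if none survive. Return the best configuration probed.

## VII. Theoretical Analysis

### A. Assumption

We assume that the channel is static and that the readings are noise-free, as in the theorems of [1]. Since $\varphi$ is strictly increasing, quantizers are not covered. Nothing is assumed about the vectors $h_i(s)$ or the coefficients of $p$.

### B. The Analysis of Suboptimality Gap

**Theorem 1 (Suboptimality Gap of ROAM).** *For all $r,d,K$ there is a constant $C$ with the following property. For every $N$, every $\varepsilon\in(0,1/2]$, every objective of the form (1) and every strictly increasing $\varphi$, ROAM uses at most*
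$$CN+\varepsilon^{-C}$$
*probes and solves (P0) with probability at least $0.9$. Its running time is at most $N^C\exp(\varepsilon^{-C})$.*

*Proof.* See Appendix F.

**Remark 1 (On sample complexity).** With $O(N)$ probes, the relative gap is $N^{-1/C}$. If polynomial running time is also required, it is $(\log N)^{-1/C}$. Keeping the best of $O(\log(1/\eta))$ repetitions lowers the failure probability to $\eta$. The constants are very large, so the theorem settles the scaling in $N$ and does not provide a practical design. Under its own assumptions, BORN has a better dependence on $\varepsilon$.

**Theorem 2 (Converses).** *Consider the single-antenna SNR with a binary RIS.*

*(a) Suppose an algorithm attains half of the optimal SNR with probability $0.9$ on every channel. Then it needs at least $N/4-1$ probes, even if each probe returns the exact complex amplitude.*

*(b) Suppose an algorithm chooses its $m$ probes before seeing any reading. Then there are a channel and a strictly increasing $\varphi$ for which it exceeds $2/3$ of the optimal SNR with probability at most $\frac12+me^{-(N-1)/50}$.*

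*Proof.* See Appendix G.

### C. Supporting Analysis

Consider an instance with $k$ elements. By modifying $p$ and $\varphi$, we may assume that
$$0\le f\le1,\qquad \sum_sh_i(s)=0\quad\text{for all }i.$$
Tying preserves both properties. From now on $k$ is large, and $o(\cdot)$ refers to $k\to\infty$, uniformly over instances.

The coefficients of $p$ may be arbitrarily large, so we measure a displacement by its action on polynomials. For a random vector $W$, define
$$\|q\|_W=(\mathbb E\,q(W)^2)^{1/2},\qquad |u|_W=\inf\{c\ge0:\|\partial_uq\|_W\le c\|q\|_W\ \text{ for all }q\in\mathcal P\}.$$
We omit the subscript when $W$ is $Z=h(\theta)$ with $\theta$ uniform. Put $w_i=\max_{s,s'}|h_i(s)-h_i(s')|\in[0,\infty]$.

**Lemma 1 (Few heavy elements).** *We have $\sum_i\min\{w_i,1\}^2\le C$.*

*Proof.* See Appendix A.

Call the elements of $H=\{i:w_i>1\}$ *heavy* and the others *light*. Thus $|H|\le C$. Define
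$$\mathcal Z=\sum_{i\notin H}\operatorname{conv}\{h_i(s)-h_i(s'):s,s'\in[K]\},\qquad \mathcal V=\operatorname{span}\mathcal Z.$$
The set $\mathcal Z$ is convex and symmetric. The function $|\cdot|$ is a norm on $\mathcal V$, and it is at most $k$ on $\mathcal Z$.

**Lemma 2 (Test points).** *There are constants $L,C$ with the following property. Let $W$ be a constant vector plus a sum of independent vectors, each a function of a uniform variable on at most $\max\{K,d+1\}$ points. With probability at least $0.98$, independent copies $W_1,\dots,W_L$ satisfy*
$$\tfrac12\|q\|_W\le\max_l|q(W_l)|\le C\|q\|_W\qquad\text{for all }q\in\mathcal P.\tag{2}$$

*Proof.* See Appendix B.

Let $\mu_j\in\mathcal Z$ be the change in the contribution of the light elements when move $j$ switches from its negative to its positive setting. On $\mathcal V$, define the seminorms $\rho_0(u)=\|\partial_up\|$ and
$$\nu(u)=\inf\Big\{|u_1|+k^D\rho_0(u_2)+\sum_j|\lambda_j|\ :\ u=u_1+u_2+\sum_j\lambda_j\mu_j\Big\},\tag{3}$$
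where $u_1,u_2\in\mathcal V$. The three parts are a displacement covered by random probing, a displacement that barely affects $p$, and a combination of moves. The next lemma shows that these parts account for the whole surface.

**Lemma 3 (Steering).** *Algorithm 1 uses $o(k)$ probes and gives $T\le b^{2r+1}$. With probability $1-o(1)$,*
$$\sum_{i\notin H}\max_{s,s'}\nu\big(h_i(s)-h_i(s')\big)\le b^{2r+7}.\tag{4}$$

*Proof.* See Appendix C.

Consequently, a constant number of steered configurations reveals every direction that matters anywhere.

**Lemma 4 (Visibility).** *Suppose (4) holds. Let $z_l=h(\theta^l)$ for the configurations of Algorithm 2, and let $\Gamma=b^\kappa$. With probability at least $0.97$, there is a seminorm $\rho$ on $\mathcal V$ such that, for all $u\in\mathcal V$:*

1. *$\frac14\rho(u)\le\max_l|\partial_up(z_l)|\le C\rho(u)$.*
2. *If $|u|\le1$, then $|p(z_l+u)-p(z_l)-\partial_up(z_l)|\le C|u|\rho(u)$ for every $l$.*
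3. *The numbers $\rho_i=\max_s\rho(h_i(s))$ satisfy $\sum_{i\notin H}\rho_i\le\Gamma$.*
4. *For every configuration $\theta$ and every $v\in\mathcal Z$, $\ |\partial_up(h(\theta)+v)|\le\Gamma\rho(u)+k^{-2}|u|$.*

*Proof.* See Appendix D.

**Theorem 3 (Contraction).** *For $k\ge k_0$, Stages 1 and 2 use at most $Ck$ probes and leave at most $k^{1-\gamma}$ elements. With probability at least $0.9$, they lower the maximum of $f$ by at most $k^{-\gamma}$.*

*Proof.* See Appendix E.

## VIII. Conclusion

Without calibration, near-optimal blind beamforming takes $\Theta(N)$ adaptive probes, the same order as with coherent measurements. It takes exponentially many if the probes are fixed in advance. The upper bound holds for every channel and every polynomial objective of fixed degree and dimension.

We do not know whether the running time can be made polynomial in $1/\varepsilon$. Noisy or quantized readings, and rational objectives such as interference-limited rates, also lie outside this analysis.

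## Appendix

*Preliminaries.* We use three elementary facts.

**(F1)** On $\mathcal P$, we have $\tau_u=\sum_{j\le d}\partial_u^j/j!$, and all these operators commute. Hence
$$\|\tau_uq\|_W\le(1+|u|_W)^d\|q\|_W,\qquad \|\tau_uq-q\|_W\le(1+|u|_W)^d\|\partial_uq\|_W.$$
If $|x|_W,|u|_W\le1$, the same expansion gives
$$\|\tau_{x+u}q-\tau_xq-\partial_uq\|_W\le4(|x|_W+|u|_W)\|\partial_uq\|_W.$$

**(F2)** If $W'$ is independent of $W$, then $\|q\|_{W+W'}^2=\mathbb E\|\tau_{W'}q\|_W^2$. Hence $|u|_{W+W'}\le|u|_W$.

**(F3)** Let $\psi$ be a seminorm on $\mathcal V$, and let $X_i\in\mathcal V$ be independent and centered. Then $\mathbb E\psi(\sum_iX_i)^2\le r\sum_i\mathbb E\psi(X_i)^2$. This follows by comparing $\psi$ with a Euclidean seminorm, using John's theorem.

### A. Proof of Lemma 1

Let $Z_{i,s}$ be $Z$ with element $i$ fixed in state $s$. Let $\epsilon_i$ be the least number such that
$$\|q(Z_{i,s})-q(Z_{i,s'})\|_{L^2}\le\epsilon_i\|q\|\qquad\text{for all }q,s,s'.$$
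The square of the left side is at most $K^2I_i(q)$, where $I_i(q)=\mathbb E\operatorname{Var}_{\theta_i}q(Z)$. The function $q(Z)$ is a sum of functions of at most $d$ elements. Its orthogonal Efron–Stein decomposition therefore gives $\sum_iI_i(q)\le d\|q\|^2$.

Take an orthonormal basis $(q_j)$ of $\mathcal P$ modulo the polynomials that vanish on the support of $Z$. Cauchy–Schwarz gives $\epsilon_i^2\le K^2\sum_jI_i(q_j)$, and hence
$$\sum_i\epsilon_i^2\le K^2d\dim\mathcal P.$$

It remains to show that $w_i\le2\epsilon_i$ whenever $\epsilon_i\le1/10$. As $s$ varies, the numbers $\|q\|_{Z_{i,s}}$ have mean square $\|q\|^2$ and differ by at most $\epsilon_i\|q\|$. Each is therefore at least $(1-\epsilon_i)\|q\|$. Apply this to $(\tau_v-1)q$, with $v=h_i(s)-h_i(s')$:
$$\|(\tau_v-1)q\|\le\frac{\|(\tau_v-1)q\|_{Z_{i,s'}}}{1-\epsilon_i}\le\frac{\epsilon_i}{1-\epsilon_i}\|q\|.$$
Finally, $\partial_v=\sum_{j=1}^d(-1)^{j-1}(\tau_v-1)^j/j$. Thus $|v|\le\epsilon_i/(1-2\epsilon_i)\le2\epsilon_i$. ∎

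### B. Proof of Lemma 2

We use hypercontractivity in the following form [16, Ch. 10]. On a finite product space whose marginal atoms have probability at least $\lambda$, every function $g$ of degree at most $d$ satisfies $\|g\|_4\le C(d,\lambda)\|g\|_2$. The Paley–Zygmund inequality then gives
$$\Pr\{|q(W)|\ge1/2\}\ge1/C\qquad\text{whenever }\|q\|_W=1.$$
In monomial coordinates, the sets $\{|q|\ge1/2\}$ are unions of two halfspaces, so they have bounded VC dimension. By the $\varepsilon$-net theorem [17], a constant number $L$ of samples meets every such set of probability at least $1/C$, except with probability $0.01$. This proves the lower bound.

For an orthonormal basis $(q_j)$ as in Appendix A, now taken with respect to $W$, we have
$$q(a)^2\le\|q\|_W^2\sum_jq_j(a)^2\ \text{ on the support of }W,\qquad \mathbb E\sum_jq_j(W)^2\le\dim\mathcal P.\tag{5}$$
Markov's inequality gives the upper bound, except with probability $0.01$. ∎

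### C. Proof of Lemma 3

A run uses at most $4bLn\le4Lk/b^3$ probes, and there are $O(\log^3k)$ runs. The total is $o(k)$.

Describe an item $(P,Q)$ by the two changes in $h$ caused by switching $P$ and $Q$ from $\sigma$ to $\sigma'$. Its outcomes against the landmarks are the signs of $bL$ polynomials of degree at most $d$ in these $2r$ variables. Such polynomials have at most $Cb^{2r}$ sign vectors, with zero signs allowed [18]. A run therefore outputs at most $Cb^{2r}$ moves, and $T\le b^{2r+1}$.

Let $\Xi$ be the set of linear functionals $\xi$ on $\mathcal V$ satisfying
$$\operatorname{abs}\xi(u)\le\min\{|u|,\,k^D\rho_0(u)\}\qquad\text{for all }u.$$
For $\xi\in\Xi$, put $a_i=\max_{s,s'}\xi(h_i(s)-h_i(s'))\le1$ for light $i$, and $a_i=0$ for heavy $i$. Let $\Lambda(\xi)=\sum_ia_i$. Below, bars around a scalar denote its absolute value.

**Claim.** *Fix $\xi\in\Xi$ with $\Lambda(\xi)\ge b^{2r+6}$. There is a scale $m$ at which a run outputs, with probability at least $1/C$, a move whose displacement $\mu$ has $|\xi(\mu)|>2$.*

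**Step 1: Choice of scale.** Sort the $a_i$ in decreasing order. Among powers of two $m\le k$, choose one maximizing $m^{1-\alpha}a_{(m)}$, and set $t=a_{(m)}$. Then
$$a_{(i)}\le2t(m/i)^{1-\alpha}\quad\text{for all }i.\tag{6}$$
Summing gives $\Lambda(\xi)\le2tmb/\alpha$. Since $t\le1$ and $m\le k$, it follows that
$$t\ge1/k,\qquad n\ge nt\ge b^{2r+1}/C.\tag{7}$$

Write $v(P)=\sum_{i\in P\setminus H}(h_i(\sigma_i')-h_i(\sigma_i))$. The *displacement* of an item is $u=v(P)-v(Q)$. For a block $G$, the variable $X_G=\xi(v(G))$ is a sum of independent symmetric terms. We have
$$\mathbb E|X_G|\ge t/C,\qquad \mathbb E|X_G|^{1+\alpha}\le Ct^{1+\alpha}.\tag{8}$$

To see the first bound, note that with probability at least $1/(eK^2)$, exactly one of the top $m$ elements joins $G$ and its term has magnitude at least $t$. Adding the remaining centered terms cannot lower the expected magnitude.

For the second bound, symmetry shows that the $(1+\alpha)$-th moment of the sum over the top $m$ elements is at most $m^{-1}\sum_{i\le m}a_{(i)}^{1+\alpha}$. This is at most $Ct^{1+\alpha}$ by (6), since $1-\alpha^2<1$. The remaining sum has variance at most $m^{-1}\sum_{i>m}a_{(i)}^2\le Ct^2$, since $2(1-\alpha)>1$.

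By (8) and Hölder's inequality, any random collection $\mathcal G$ of blocks satisfies
$$\mathbb E\,\#\mathcal G=o(n)\quad\Longrightarrow\quad\mathbb E\sum_{G\in\mathcal G}|X_G|=o(nt).\tag{9}$$

**Step 2: Differencing shrinks $\rho_0$.** Condition on the event that the points $Z_l=h(\theta^l)$ satisfy (2). This event has probability at least $0.98$. It is independent of the blocks and of $\sigma,\sigma'$, so (8) and (9) still hold.

Let $e_l$ be the sum of $h_i(\sigma_i)-h_i(\theta_i^l)$ over the light elements in blocks. An element joins a block with probability at most $b^{-4}$. Before conditioning, Lemma 1 and (F3) give
$$\mathbb E|e_l|^2\le Cb^{-4},\qquad \mathbb E\sum_G|v(G)|^2\le Cb^{-4}.$$
Hence, even after conditioning, the following event $\mathcal E$ has probability $1-o(1)$: no heavy element is in a block, and all $|e_l|$ and $|v(G)|$ are at most $1/b$.

Work on $\mathcal E$, and put $g_l(u)=\partial_up(Z_l)$. An item contains at most $2^J\le C$ blocks. By (F1) and (2), comparing items with displacements $u,u'$ returns the sign of
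$$g_l(u)-g_l(u')+O\big(\rho_0(u-u')/b\big).\tag{10}$$
Call an item at level $j$ *small* if $\rho_0(u)\le M_j$, where $M_j=b^{-j/3}$. All items at level $0$ are small, because $\rho_0(u)\le|u|\,\|p\|\le|u|$.

For each $l$, the values $g_l(u)$ of small items lie in $[-CM_j,CM_j]$. Divide this range into $\lceil\sqrt b\rceil$ equal intervals. Call a small non-landmark *bracketed* if, for every $l$, its interval contains a small landmark against which it does not win, and one against which it does not lose.

Among any $b+1$ items, each interval has at most one small item that wins against all the other small items in that interval. It also has at most one that loses against them all. A uniform non-landmark is exchangeable with the $b$ landmarks. The probability that it is small but not bracketed is therefore at most $2L\lceil\sqrt b\rceil/(b+1)$.

Suppose a bracketed item is matched with a small item. They have the same outcomes against the bracketing landmarks. By (10), their displacements satisfy $|g_l(u-u')|\le CM_j/\sqrt b$ for every $l$. Then (2) gives
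$$\rho_0(u-u')\le CM_j/\sqrt b\le M_{j+1},$$
so the new item is small. Each level thus adds at most $Cn/\sqrt b$ items that are not small, in expectation.

Let $\Sigma_j=\sum|\xi(u)|$, summed over the items at level $j$. A small item at level $J$ has $|\xi(u)|\le k^Db^{-J/3}\le k^{-2}=o(t)$. The other items at that level, together with all items when $\mathcal E$ fails, contain $o(n)$ blocks in expectation. By (9),
$$\mathbb E\Sigma_J=o(nt).\tag{11}$$

**Step 3: The lost mass appears in the moves.** Consider a cell with $\ell$ items and move displacement $\mu=\sum u$. Subtracting the cell average gives
$$\sum_u|\xi(u)|\le|\xi(\mu)|+\frac2\ell\sum_{\{u,u'\}}|\xi(u-u')|.$$
Each unordered pair is matched with probability at least $1/\ell$. Since $b=o(n)$, the landmarks contribute $o(nt)$ by (9). Let $X=\sum|\xi(\mu)|$, summed over all moves of the run. We obtain
$$\mathbb E\Sigma_j\le\mathbb EX+2\,\mathbb E\Sigma_{j+1}+o(nt)\qquad(0\le j<J).$$
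Iterating, and using (8) and (11), gives $\mathbb EX\ge nt/C$.

Also $X\le J\Sigma_0$, so (8) gives $\|X\|_{L^{1+\alpha}}\le Cnt$. Hölder's inequality now yields $\Pr\{X\ge\mathbb EX/2\}\ge1/C$. On this event, one of the at most $Cb^{2r}$ moves has $|\xi(\mu)|\ge b/C>2$, by (7). This proves the claim.

**Step 4: All functionals.** Choose a $1/k$-net of $\Xi$ in the norm dual to $|\cdot|$, with at most $(3k)^r$ points. Apply the claim, the $\lceil\ln^2k\rceil$ repetitions and a union bound. With probability $1-o(1)$, every net point $\xi'$ with $\max_j|\xi'(\mu_j)|\le2$ has $\Lambda(\xi')<b^{2r+6}$.

The dual unit ball of $\nu$ consists of those $\xi\in\Xi$ with $\max_j|\xi(\mu_j)|\le1$. Since $|\mu_j|\le k$, passing to a nearest net point shows that $\Lambda(\xi)\le b^{2r+6}+1$ on this ball. Auerbach's lemma supplies at most $r$ functionals $\xi_a$ in the ball such that $\nu(u)\le\sum_a|\xi_a(u)|$ for all $u$. Summing over the light elements proves (4). ∎

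### D. Proof of Lemma 4

Fix the moves, and consider one steered configuration $\theta$ built from $\theta'$. Let $Z=h(\theta')$. Let $Y$ be the conditional mean, given $\zeta$, of the change in the light contributions. Then
$$Y=Y_0+\frac1{2bT}\sum_j\zeta_j\mu_j\in\mathcal Z,$$
where $Y_0$ is deterministic. The vector $Y$ is independent of $Z$.

With probability $1-O(1/b)$, no heavy element is active, and then $h(\theta)=Z+Y+e$. Here $e$ is the centered change in the light contributions. Lemma 1 and (F3) give $\mathbb E|e|^2\le C/b$.

Use the subscript $*$ for $W=Z+Y$. By (F1) and (F2),
$$|u|_*\le|u|,\qquad \|q\|_*\le(1+k)^d\|q\|,\qquad |\mu_j|_*\le CbT\le Cb^{2r+2}.\tag{12}$$
For the last bound, apply (F2) to the summand $\zeta_j\mu_j/(2bT)$. Differentiation is a bounded operator on univariate polynomials of degree at most $d$, in the $L^2$ norm on $d+1$ fixed points.

Apply Lemma 2 to the $L$ copies of $Z+Y$. With probability $1-o(1)$, all their errors satisfy $|e|\le b^{-1/4}$. By (F1) and (2), these errors change each value of $q$ by $o(1)\|q\|_*$. Thus, with probability at least $0.97$,
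$$\tfrac14\|q\|_*\le\max_l|q(z_l)|\le C\|q\|_*\qquad\text{for all }q\in\mathcal P.\tag{13}$$
Define $\rho(u)=\|\partial_up\|_*$. Properties 1 and 2 follow from (13) and (F1).

Each $z_l$ comes from a configuration, so (13) gives $\|p\|_*\le4$. Applying (12) to the three parts of (3) gives $\rho(u)\le Cb^{2r+2}\nu(u)$. Each $h_i(s)$ is an average of differences $h_i(s)-h_i(s')$. Hence (4) gives $\sum_{i\notin H}\rho_i\le Cb^{4r+9}\le\Gamma$, which is Property 3.

For Property 4, fix $\theta$ and $v\in\mathcal Z$. The event that $\theta'$ agrees with $\theta$ on $H$ has probability $K^{-|H|}\ge1/C$. By (5), it contains a realization $a$ of $Z+Y$ such that
$$|q(a)|\le C\|q\|_*\qquad\text{for all }q\in\mathcal P.$$
The vector $x=h(\theta)+v-a$ lies in $3\mathcal Z$. Thus $|x|\le3k$ and $\nu(x)\le3b^{2r+7}$.

Take a decomposition of $x$ as in (3) with cost at most $4b^{2r+7}$. Let $x_2$ be its second part, and let $x_1=x-x_2$. Using (12) and $|\mu_j|\le k$, we obtain
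$$|x_1|_*\le Cb^{4r+9},\qquad |x_2|\le k^2,\qquad \rho_0(x_2)\le k^{1-D}.$$
Since $\tau_x=\tau_{x_1}+\tau_{x_1}(\tau_{x_2}-1)$, (F1) and (12) give
$$|\partial_up(a+x)|\le C\|\tau_x\partial_up\|_*\le Cb^{(4r+9)d}\Big[\rho(u)+(1+k)^d(1+k^2)^d\,|u|\,\rho_0(x_2)\Big].$$
With $D=3d+5$, the right side is at most $\Gamma\rho(u)+k^{-2}|u|$. ∎

### E. Proof of Theorem 3

The two stages use $LKk+o(k)$ probes. At most $Ck/\beta$ elements are not central. There are at most $\beta^{2LK}\le k^{1/10}$ classes, and each leaves at most $k^{3/4}$ elements untied. There are at most $k/\beta$ groups. The tied instance therefore has at most $Ck/\beta\le k^{1-\gamma}$ elements.

Assume the conclusions of Lemmas 3 and 4. Let $A=\{i:w_i>k^{-1/8}\}$. This set contains $H$, and $|A|\le Ck^{1/4}$ by Lemma 1. The probability that two members of $A$ share a group is $O(|A|^2\beta k^{-3/4})=o(1)$. Assume that this does not happen. All these events hold together with probability at least $0.9$.

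**Step 1: Elements of a class have similar contributions.** Let $y_{i,l,s}$ be the change in $f$ when element $i$ of $\theta^l$ is set to $s$. For $i\notin A$, Properties 1 and 2 of Lemma 4 give $|y_{i,l,s}|\le C\rho_i$ and
$$y_{i,l,s}-\frac1K\sum_{s'}y_{i,l,s'}=\partial_{h_i(s)}p(z_l)+O(k^{-1/8}\rho_i).\tag{14}$$
By Property 1, this also gives $\rho_i\le C\max_{l,s}|y_{i,l,s}|$.

By Property 3, fewer than $k/(2\beta)$ elements either lie in $A$ or have $\rho_i>4\Gamma\beta/k$. They cannot fill the first $\beta$ bins of any list, nor the last $\beta$ bins. Every value in the remaining, inner bins therefore has magnitude at most
$$M=C\Gamma\beta/k.$$
In particular, $\rho_i\le CM$ for every central $i\notin A$.

The width of a bin is the range of its $y$-values. In each list, the widths of the inner bins sum to at most $2M$. For central $i$, let $\omega_i$ be the sum of the widths of its $LK$ bins. Then
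$$\sum_{i\text{ central}}\omega_i\le CMk/\beta^2\le C\Gamma/\beta.\tag{15}$$
For $i,j\notin A$ in the same class, (14) and Property 1 give
$$\rho\big(h_i(s)-h_j(s)\big)\le C(\omega_i+k^{-1/8}M)\qquad\text{for every }s.\tag{16}$$

**Step 2: Rounding an optimum.** Let $\theta^\star$ be optimal before tying. We construct a tied configuration $\theta$.

- Untied elements keep their states.
- A group containing a member of $A$ adopts that member's state.
- Every other group independently adopts the state of a uniformly chosen member.

No heavy element changes, so $u=h(\theta)-h(\theta^\star)$ lies in $\mathcal Z$.

The groups that meet $A$ contribute at most $C|A|\beta M$ to $\rho(u)$. Any other group $G$ contributes a vector with mean
$$\frac1\beta\sum_{i,j\in G}\big(h_i(\theta_j^\star)-h_j(\theta_j^\star)\big)$$
and with $\rho$-value at most $C\beta M$. Bound the means by (15) and (16), and the fluctuations by (F3). Since $\beta\le k^{1/40}$, we get
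$$\mathbb E\rho(u)\le C\Big(k^{1/4}\beta M+\frac\Gamma\beta+k^{7/8}M+\sqrt{k\beta}\,M\Big)\le\frac{C\Gamma}\beta.$$
Choose a realization that satisfies this bound. Integrating Property 4 along the segment from $h(\theta^\star)$ to $h(\theta)$ gives
$$f(\theta^\star)-f(\theta)\le C\Gamma^2/\beta+1/k\le Ck^{-3/(100LK)}\le k^{-\gamma}.\qquad∎$$

### F. Proof of Theorem 1

**Step 1: Elimination.** We include the argument of [12], [13] for completeness. Sort any $m'$ configurations in decreasing order of $f$, with feature vectors $\Phi_1,\dots,\Phi_{m'}$. Put $\delta_j=\Phi_j-\Phi_{j+1}$.

By the choice of $m'$, two distinct subsets of these differences have the same sum. Taking the largest index $t$ at which the subsets differ gives $\delta_t=\sum_{j<t}c_j\delta_j$ with $c_j\in\{-1,0,1\}$. Therefore
$$\Phi_1-\Phi_{t+1}=\sum_{j<t}(1+c_j)\delta_j,$$
so configuration $t+1$ is excluded by the others.

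Removing excluded configurations one at a time shows that, among any $2m'$, at least $m'$ are each excluded by the rest. By symmetry, a round deletes at least half of the survivors in expectation. With probability at least $15/16$, none survive all the rounds, and then the best configuration probed is optimal. Stage 3 uses $k_*^{O(1)}$ probes and $\exp(O(k_*))$ operations.

**Step 2: Accuracy.** Normalize the original instance so that $f_{\min}=0$ and $f_{\max}=1$; a constant $f$ is trivial. With probability at least $0.9$, some path from the root of the recursion to a leaf has only successful stages. This follows by induction from Theorem 3, because $1-(1-0.9^2)^2\ge0.9$.

For large $k_0$, the losses $k^{-\gamma}$ at least double from one contraction to the next along this path. Their sum is therefore at most $2k_*^{-\gamma}\le\varepsilon$. ROAM returns the best output of all the leaves, so it solves (P0).

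**Step 3: Cost.** For large $k_0$, each contraction divides the number of elements by at least four. The at most $2^j$ contractions at depth $j$ thus use $O(N2^{-j})$ probes, for a total of $O(N)$.

Each contraction also multiplies $\log k$ by at most $1-\gamma$. The depth is therefore $O(\log\log N)$, and there are $(\log N)^{O(1)}$ leaves. Together they use
$$(\log N)^{O(1)}k_*^{O(1)}\le CN+\varepsilon^{-C}$$
probes. Stages 1 and 2 run in polynomial time, which gives the stated running time. ∎

### G. Proof of Theorem 2

Write the SNR as $|h_0+\sum_ih_ix_i|^2$, with $x\in\{\pm1\}^N$.

**(a)** Let $h_0=0$, and let $h\in\mathbb R^N$ be standard Gaussian. Let $\Pi$ project onto the span of the $m$ probes. Orthogonalize the probes in the order they are made. Each new direction reveals a fresh standard Gaussian variable, so $\mathbb E\|\Pi h\|_2^2\le m$. Given the observations, $(I-\Pi)h$ is standard Gaussian on the orthogonal complement. The output $\widehat x$ therefore satisfies
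$$\mathbb E\langle h,\widehat x\rangle^2\le N(m+1).$$
The assumed guarantee makes the left side at least $0.45\,\mathbb E\|h\|_1^2\ge0.9N^2/\pi$. Hence $m\ge N/4-1$.

**(b)** Choose $B$ uniformly from $\{5,13\}$, and set
$$h_0=1+j\sqrt B/2,\qquad h_1=-1+j\sqrt B/2.$$
Let $h_2,\dots,h_N$ be independent and uniform on $\{\pm1/(N-1)\}$, and write $t(x)=\sum_{i\ge2}h_ix_i$. The SNR is
$$\begin{cases}B+t(x)^2,&x_1=1,\\(2+t(x))^2,&x_1=-1.\end{cases}$$
The maxima of the two branches are $B+1$ and $9$. Exceeding two thirds of the optimum thus requires $x_1=-1$ when $B=5$, and $x_1=1$ when $B=13$.

For $B=5$, let $\varphi$ be the identity. For $B=13$, let $\varphi(s)=s$ on $[0,4.9]$ and $\varphi(s)=s-8$ on $[13,\infty)$, with linear interpolation in between. Both functions are strictly increasing.

The probes are independent of the channel. By Hoeffding's inequality, they all satisfy $|t(x)|\le1/5$, except with probability at most $2me^{-(N-1)/50}$. On this event, the two values of $B$ give identical readings, so the output succeeds for at most one of them. The average success probability is at most $\frac12+me^{-(N-1)/50}$, and the same bound holds for some fixed instance. ∎

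## References

[1] S. Dinh-Van, N. P. Tran, and M. D. Higgins, "Near-optimal reconfigurable intelligent surface configuration: Blind beamforming with sensing," arXiv:2511.05132.

[2] V. Arun and H. Balakrishnan, "RFocus: Beamforming using thousands of passive antennas," *NSDI*, 2020.

[3] S. Ren, K. Shen, Y. Zhang, X. Li, X. Chen, and Z.-Q. Luo, "Configuring intelligent reflecting surface with performance guarantees: Blind beamforming," arXiv:2112.02285.

[4] W. Lai, W. Wang, F. Xu, X. Li, S. Niu, and K. Shen, "Adaptive blind beamforming for intelligent surface," arXiv:2305.18998.

[5] W. Lai, M. Li, and K. Shen, "Blind beamforming for intelligent reflecting surfaces: A gradient bandit approach," arXiv:2610.06565.

[6] H. Maleki and H. Jafarkhani, "Channel-estimation-free beamforming for RIS-assisted systems with limited feedback," arXiv:2608.01681.

[7] S. Dinh-Van and M. D. Higgins, "RIS configuration with low-overhead measurements via physics-guided neural networks," arXiv:2610.27972.

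[8] R. Mudumbai, J. Hespanha, U. Madhow, and G. Barriac, "Distributed transmit beamforming using feedback control," *IEEE Trans. Inf. Theory*, 2010.

[9] F. Krahmer and Y.-K. Liu, "Phase retrieval without small-ball probability assumptions," arXiv:1604.07281.

[10] F. Krahmer and D. Stöger, "Complex phase retrieval from subgaussian measurements," arXiv:1906.08385.

[11] S. Chen and R. Meka, "Learning polynomials of few relevant dimensions," *COLT*, 2020.

[12] V. Cohen-Addad et al., "Combinatorial optimization using comparison oracles," arXiv preprint, 2025.

[13] D. M. Kane, S. Lovett, S. Moran, and J. Zhang, "Active classification with comparison queries," *FOCS*, 2017.

[14] N. Karmarkar and R. M. Karp, "The differencing method of set partitioning," Tech. Rep., Univ. of California, Berkeley, 1982.

[15] P. Turner, R. Meka, and P. Rigollet, "Balancing Gaussian vectors in high dimension," *COLT*, 2020.

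[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[17] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

[18] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, 1993.
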